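# A NOTE ON MAXIMUM EXCURSIONS AND THE EXACT GAIN CONDITION FOR STOCHASTIC GRADIENT PROCESSES ON SUBANALYTIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** This note bounds the sample excursions of vector valued stochastic approximation processes whose regression function may have degenerate and non-isolated stationary points. For the functions and errors described below, we also determine which nonincreasing gains guarantee convergence of bounded stochastic gradient paths. Square summability is not enough.

Let $M(x)$, $x\in\mathbb R^d$, be the function to be maximized. We assume that it is locally Lipschitz and subanalytic. All real analytic functions and all locally Lipschitz semialgebraic functions qualify. With $\partial M$ denoting Clarke's generalized gradient [3], the stochastic gradient (Robbins-Monro) process is

$$(1)\qquad x_{n+1}=x_n+a_n(g_n+\xi_n),\qquad g_n\in\partial M(x_n).$$

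If only noisy values $Y(x)$ of $M(x)$ are available, one uses the Kiefer-Wolfowitz process

$$(2)\qquad x^i_{n+1}=x^i_n+a_n[Y(x_n+c_ne_i)-Y(x_n-c_ne_i)]/(2c_n),\qquad i=1,\dots,d.$$

For (2) we also assume that $\nabla M$ is locally Lipschitz. The errors are conditionally sub-Gaussian martingale differences. The classical conditions are $\sum a_n=\infty$, $\sum a_n^2<\infty$ for (1), and for (2)

$$(3)\qquad \sum a_n=\infty,\qquad\sum a_n^2c_n^{-2}<\infty,\qquad\sum a_nc_n<\infty .$$

Kushner [8] estimated the maximum excursion of (2) for scalar $x$ and a unique maximum of quadratic type. His motives were the presence of several local maxima and the need to keep the performance $M(x_n)$ above a floor. He suggested looking for similar super-martingales in the vector case. We construct such super-martingales and obtain the following criterion. Let $a_n$ be nonincreasing and tend to zero, with $\sum a_n=\infty$. *If*

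$$(4)\qquad \sum a_n^2\log n<\infty,$$

*then almost every bounded path of (1) converges to a single stationary point. If (4) fails, there are a polynomial $M$ and bounded errors for which (1), started at a suitable index and point, is bounded and divergent with probability arbitrarily near one.* The law of these errors depends on the past. In particular, the square summable gains $1/(n^{1/2}\log n)$ can fail. We show likewise that (3) is insufficient for (2). Under a monotonicity condition, it becomes sufficient when a factor $\log n$ is inserted in the second sum.

The logarithm is the price of the largest excursion of performance. For gains as above satisfying (4), we prove that, with probability tending to one as $N\to\infty$,

$$(5)\qquad M(x_n)\ge M(x_m)-Ka_m\log(1/a_m)\qquad\text{for all } n\ge m\ge N,$$

as long as the path of (1) stays in a given ball. At every local maximum $\theta$, isolated or not, we also obtain an estimate of Kushner's type:

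$$(6)\qquad P[\sup\nolimits_{n\ge N}|x_n-\theta|>\epsilon]\le C(E|x_N-\theta|^\eta+\delta_N),\qquad \delta_N\to0 .$$

The closest earlier results are these. For smooth functions satisfying the Łojasiewicz inequality, and $a_n$ of order $n^{-\gamma}$, convergence was proved by Tadić [17] for $\gamma>3/4$ and by Dereich and Kassing [5] for $\gamma>2/3$. They need fewer moments than we do. For nonsmooth $M$, Davis, Drusvyatskiy, Kakade and Lee [4] showed that all limit points are stationary. Lai and Song [9] proved convergence without noise for gains of order $1/n$; see also Chzhen and Schechtman [2]. The use of Lipschitz stratifications in this problem comes from [9]. We extract from them fields which are gradients (Lemma 1), and use an induction having at most $d$ stages (Lemma 4).

**2. Some lemmas.** Nothing in this section is random. Let $f$ be Lipschitz and subanalytic on $\mathbb R^d$, with compact support. An inequality containing $x$ and $g$ is asserted for every $g\in\partial f(x)$. Constants $C$ may change from line to line. A Lipschitz field on a closed convex set is extended by composition with the nearest point projection.

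We use curve selection, Puiseux expansions, and the uniform bound on the number of components in a subanalytic family [6]. Three further results are needed.

(S) (Mostowski [11], Parusiński [14] and [13, Proposition 1.5]; see also [12].) A compact subanalytic set $\Sigma$ of dimension $k$ has closed subanalytic subsets $\emptyset=\Sigma_{-1}\subset\Sigma_0\subset\dots\subset\Sigma_k=\Sigma$ with two properties. First, $\Sigma_j\setminus\Sigma_{j-1}$ is empty or a $C^2$ submanifold of dimension $j$. Let $\Pi_p$ be the orthogonal projection on its tangent space at $p$, and call a field $U$ *tangent* if $\Pi_pU(p)=U(p)$ throughout its domain. Second, if $W$ is subanalytic and $\Sigma_{j-1}\subset W\subset\Sigma_j$, a tangent field on $W$ with $|U|\le L$ and $\operatorname{Lip}U\le L$ has a tangent extension to $\Sigma$ with Lipschitz constant at most $CL$.

(K) (Kurdyka [7].) A bounded subanalytic set is a finite union of subanalytic sets, within each of which any two points $p,q$ are joined by an arc of length at most $C|p-q|$.

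(W) (Whitney; see [16, Chapter VI].) Suppose a field $F$ on a set $W$ satisfies $|F|\le L$, $\operatorname{Lip}F\le L$ and $|F(p)\cdot(q-p)|\le L|q-p|^2$. Then some function $V$ on the whole space has $V=0$ and $\nabla V=F$ on $W$, and $\operatorname{Lip}\nabla V\le CL$.

For $p\in\Sigma_j\setminus\Sigma_{j-1}$, put $d(p)=\min(1,\operatorname{dist}(p,\Sigma_{j-1}))$. Taking $W=\Sigma_{j-1}\cup\{p\}$ in (S) shows that each tangent vector $w$ at $p$ is the value of a tangent field with Lipschitz constant at most $C|w|/d(p)$. Consequently

$$(7)\qquad \|\Pi_p-\Pi_q\|\le C|p-q|/d(p),\qquad p,q\in\Sigma_j\setminus\Sigma_{j-1}.$$

For a Lipschitz subanalytic $G$ on a cube $Q$, let $\Sigma(G)$ be the union of $Q\times\{0\}$ and the graph of $G$. Let $U=(U',U'')$ be a tangent field on it, $U''$ being the last coordinate. For almost every $p$, we have $U''(p,0)=0$, and $U''=U'\cdot\nabla G(p)$ at $(p,G(p))$. Comparing the two points gives

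$$(8)\qquad |U'(p,0)\cdot\nabla G(p)|\le C(\operatorname{Lip}U)|G(p)|\qquad\text{a.e.}$$

In Lemmas 1 and 2, $\Sigma=\Sigma(G)$, where $Q$ is a large cube centered at the origin and

$$G(X,Z,\lambda,z,\mu)=\lambda^2(f(X/\lambda^2)-z)-\mu Z,$$

extended continuously to $\lambda=0$. This function is Lipschitz, and its derivatives in $\lambda,z,\mu$ are $O(|\lambda|+|Z|)$. Hence, at points $(\lambda^2x,Z,\lambda,z,\mu,0)$ over the interior of $Q$ with $\lambda>0$,

$$(9)\qquad |U_X\cdot g-\mu U_Z|\le C(\operatorname{Lip}U)|\lambda^2(f(x)-z)-\mu Z|+C(\lambda+|Z|)|U|.$$

Indeed, (8), Fubini's theorem and continuity give (9) for almost every $x$, all values of the other variables, and $g=\nabla f(x)$. Limits and convex combinations then give all $x$ and $g$ [3, Theorem 2.5.1].

LEMMA 1. *Let $|z|\le1+\max|f|$. The following hold with $C$ depending only on $f$.*

*(a) For every field $u$ with $|u|\le\delta$ and $\operatorname{Lip}u\le1$, there is a function $V$ such that*

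$$(10)\qquad |V|\le C\delta^2,\quad|\nabla V|\le C\delta,\quad\operatorname{Lip}\nabla V\le C,\quad|(u-\nabla V)(x)\cdot g|\le C|f(x)-z|.$$

*(b) For every $x_0$ and $r>0$, there is $\chi:\mathbb R^d\to[0,1]$, equal to $0$ for $|x-x_0|\le r/2$ and to $1$ for $|x-x_0|\ge r$, such that*

$$(11)\qquad |\nabla\chi|\le C/r,\quad\operatorname{Lip}\nabla\chi\le C/r^2,\quad|\nabla\chi(x)\cdot g|\le C|f(x)-z|/r^2 .$$

REMARK. The functions $\chi$ will take the place of the powers $(x-\theta)^r$ of [8].

PROOF. Let $U$ be a field on the ambient space of $\Sigma$, with $|U|\le\delta\le1$ and $\operatorname{Lip}U\le1$. We first find $V$, obeying the first three bounds of (10), for which $U-\nabla V$ is tangent.

Split each $\Sigma_j\setminus\Sigma_{j-1}$ by (K), and treat the pieces in order of increasing $j$. Suppose that $U-\nabla V$ is already tangent on the union $W$ of the earlier pieces, and let $S$ be the next piece. By (S), its restriction to $W$ has a Lipschitz tangent extension $U_1$. Radial truncation of the values makes $|U_1|\le C\delta$. The field $U_2=U-\nabla V-U_1$ vanishes on $W$, so

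$$|U_2(p)|\le C\min(\delta,\operatorname{dist}(p,W))\le Cd(p),\qquad p\in S.$$

By this and (7), $F(p)=(I-\Pi_p)U_2(p)$ is $C$-Lipschitz on $W\cup S$. Also $|F(p)\cdot(q-p)|\le C|q-p|^2$. This is immediate if either point is in $W$. Otherwise join the points by an arc $\gamma$ as in (K). Since $F(\gamma)\cdot\gamma'=0$ almost everywhere,

$$|F(p)\cdot(q-p)|=\Big|\int(F(p)-F(\gamma))\cdot d\gamma\Big|\le C|q-p|^2 .$$

These bounds persist if we set $F=0$ at all points at distance at least $\delta$ from $W\cup S$. The function supplied by (W) then obeys the first three bounds of (10). Adding it to $V$ makes $U-\nabla V$ tangent on $W\cup S$. This completes the induction.

For (a), fix a small $\lambda>0$. Apply the result to the field $(\lambda^2u(X/\lambda^2),0)$, obtaining $\tilde V$, and put $V(x)=\lambda^{-4}\tilde V(\lambda^2x,0,\lambda,z,0,0)$. By (9), the bounds (10) hold for $|x|\le\lambda^{-2}$, with an additional $C\lambda\delta$ in the last one. Let $\lambda\to0$ and use the Arzelà-Ascoli theorem.

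For (b), let $\phi$ be an ordinary smooth cutoff for the two balls. Apply (a) to $u=\kappa r^2\nabla\phi$. For a small constant $\kappa$ we get $|V|\le C\kappa^2r^2\le\kappa r^2/4$. Compose $\phi-V/(\kappa r^2)$ with a smooth step which is $0$ below $1/4$ and $1$ above $3/4$. Q.E.D.

Lemma 2 and the proof of Lemma 4 concern sequences. Their index is suppressed, and $o$ and $O$ refer to it.

LEMMA 2. *Take a sequence of quadruples $(x_0,z,\ell,H)$, with $\ell,H>0$ and with $x_0,z,H,H/\ell$ bounded. There are a subsequence and a finite partition of $\mathbb R^d\times\mathbb R$ with the following property. Suppose that $\zeta=(y,e)$ is a limit of other points $\zeta_i$ of its own class, and that $(\zeta_i-\zeta)/|\zeta_i-\zeta|\to(w,v)$. Put $x^*=x_0+\ell y$ and $z^*=z+He$. Then there are a constant $L$ and a sequence of fields $u$ such that $\operatorname{Lip}u\le L$, $u(x^*)=\ell w+o(\ell)$, and, uniformly for $x-x_0=O(\ell)$,*

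$$(12)\qquad |u(x)\cdot g-Hv|\le L|f(x)-z^*|+LH|x-x^*|/\ell+o(H).$$

PROOF. Choose $\lambda\to0$ with $\lambda\ell=o(H)$. Let $\Sigma_j'$ be the image of $\Sigma_j$ under the translation and dilation which send $(\lambda^2(x_0+\ell y),\lambda^2\ell e,\lambda,z,H/\ell,0)$ to $(y,e,0)$ for all $y,e$. Along a subsequence, the distance functions of the $\Sigma'_j$ converge locally uniformly, possibly to infinity. Let $Y_j$ be the zero sets of the limits. Identify $(y,e)$ with $(y,e,0)$. The sets $Y_j\setminus Y_{j-1}$ define the partition.

Let $\zeta\in Y_j\setminus Y_{j-1}$, and take $p\in\Sigma'_j$ tending to $\zeta$. These points stay away from $\Sigma'_{j-1}$. We claim that the distance from $(w,v)$ to the tangent space at $p$ tends to zero.

If not, then along a subsequence the tangent spaces tend to a space $T$ whose distance from $(w,v)$ exceeds some $2\alpha>0$. Move the origin to $\zeta$. By (7), within a fixed small ball, $\Sigma'_j$ is eventually a closed submanifold whose tangent spaces have slope at most $\alpha$ over $T$. Take a point $q$ of it, near the origin, with $\operatorname{dist}(q,T)\ge2\alpha|q|$. Lift to $\Sigma_j'$ the segment from the projection of $q$ on $T$ to $0$. The lift ends at an isolated point $q'$ of $\Sigma'_j\cap T^\perp$ with $\alpha|q|\le|q'|\le2|q|$. Apply this to approximants of several $\zeta_i$ of widely different norms. We obtain arbitrarily many isolated points in affine sections of $\Sigma_j$, contrary to the uniform bound on components. The claim follows.

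By (S), there are now uniformly Lipschitz tangent fields $U$ on the dilated sets with $U(\zeta)\to(w,v)$. Put $u(x)=\ell U_y((x-x_0)/\ell,e)$. Undoing the dilation in (9) gives

$$|u\cdot g-HU_e|\le L|f-z^*|+o(H).$$

Since $U_e$ is Lipschitz, (12) follows. Q.E.D.

LEMMA 3. *Fix $z$ and $R$. There are $\eta,E_0\in(0,1)$ and $C$ with the following property. If $|x_0|\le R$ and $E=f(x_0)-z\in(0,E_0]$, then some field $u$ has $\operatorname{Lip}u\le C$, $|u(x_0)|\le CE^\eta$, and*

$$(13)\qquad |u(x)\cdot g-E|\le C(|f(x)-f(x_0)|+E|x-x_0|+E^{1+\eta}),\qquad|x-x_0|\le1 .$$

PROOF. This time take $\Sigma=\Sigma(G)$ with $G(X,\lambda)=\lambda(f(X/\lambda)-z-\lambda)$. On a subanalytic arc tending to $0$, the radial and tangent lines have the same limit. Curve selection therefore gives $|p-\Pi_pp|=o(|p|)$ on $\Sigma$ as $p\to0$. The Puiseux expansion of the supremum over $|p|=r$ improves this to $O(|p|^{1+\eta})$.

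Let $P=(Ex_0,E,0)$ and $d_j=\min(E,\operatorname{dist}(P,\Sigma_j))$. We construct tangent fields $U_j$ with $\operatorname{Lip}U_j\le C$ and $|U_j(P)-P|\le C(d_j+E^{1+\eta})$. Start with $U_{-1}=0$. If $d_{j-1}\le2d_j+E^{1+\eta}$, keep $U_j=U_{j-1}$. Otherwise a point $p$ of $\Sigma_j$ nearest to $P$ has $d(p)\ge d_{j-1}/2$ and $|p-U_{j-1}(p)|\le Cd_{j-1}$. Add a $C$-Lipschitz tangent field whose value at $p$ is $\Pi_pp-U_{j-1}(p)$. The error at $p$ becomes $O(E^{1+\eta})$, which gives the required bound at $P$.

The last of these fields satisfies $U(P)=P+O(E^{1+\eta})$. Evaluate $U$ at $(Ex,E,0)$ and put $u=(U_X-U_\lambda x)/E$. The bounds on $\operatorname{Lip}u$ and $u(x_0)$ follow, and $U_\lambda=E+O(E|x-x_0|+E^{1+\eta})$. Finally (8), extended as before, reads

$$|Eu\cdot g+U_\lambda(f-z-2E)|\le CE|f-z-E|,$$

which gives (13). Q.E.D.

Fix $R$ and $C_0$, and let $\rho>0$. Let $x(t)$ be a right continuous step function on a compact interval, with $|x(t)|\le R$. For $s\le t$, put

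$$\tau=t-s+\rho,\qquad h=\rho+\max\nolimits_{s\le t'\le t}|f(x(t'))-f(x(s))|,$$

$$A(s,t)=\{x:\ |x-x(s)|^2\le C_0\tau h,\ |f(x)-f(x(s))|\le C_0h\}.$$

Call the path *$\rho$-regular* if its jumps are at most $C_0\rho$ and if, for all $s\le t$, all Lipschitz fields $u$ and all numbers $v$,

$$(14)\qquad |x(t)-x(s)|^2\le C_0\tau h,$$

$$(15)\qquad \begin{aligned}&|u(x(s))\cdot(x(t)-x(s))+v(t-s)|\\&\qquad\le C_0\big[\tau h\operatorname{Lip}u+\tau\sup\nolimits_{A(s,t)}|u\cdot g-v|+|u(x(s))|(\rho\tau)^{1/2}\big].\end{aligned}$$

LEMMA 4. *There is $K=K(f,R,C_0)$ such that every $\rho$-regular path satisfies $f(x(t))-f(x(s))\le K\rho$ for $s\le t$.*

PROOF. Call a sequence of regular paths on intervals $[0,D]$ an *ascent* if $H=f(x(D))-f(x(0))>0$, $\rho=o(H)$, and $f(x(t))$ stays between its end values. If the lemma is false, the intervals of largest increase form an ascent. Put $\ell=(HD)^{1/2}$. Since $f$ is Lipschitz, (14) gives $H=O(D)$. Thus $\rho=o(D)$ and $H/\ell=O(1)$. The union $A^*$ of all the sets $A(s,t)$ lies within $O(\ell)$ of $x(0)$.

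Say that an ascent has *rank $k$* if there are fields $u_1,\dots,u_k$ whose values at $x(0)$ converge to linearly independent vectors, and

$$(16)\qquad \operatorname{Lip}u_i=o(1/\ell),\qquad\sup\nolimits_{A^*}|u_i\cdot g|=o(H/\ell).$$

The same fields serve for any sub-ascent of height comparable to $H$. Since $k\le d$, we may choose an ascent of the greatest possible rank.

*Step 1. We find a sub-ascent with no sudden increases.* Choose $\ell^*$ with $\ell^*/\ell\to\infty$ so slowly that (16) holds with $\ell^*$ in place of $\ell$. Apply Lemma 2 to $(x(0),f(x(0)),\ell^*,H)$. One class contains uncountably many points $(0,e)$ with $0<e<1$, and one of these is a limit of others. Changing sign if necessary, we obtain fields with $\operatorname{Lip}u\le L$, $u(x(0))=o(\ell^*)$ and

$$(17)\qquad |u\cdot g-H|\le L|f-z^*|+o(H)\quad\text{on }A^*,\qquad z^*=f(x(0))+eH .$$

Fix a small $\delta>0$. Because the jumps are $o(H)$, there is a sub-ascent from level $z^*-\delta H+o(H)$ to level $z^*+\delta H+o(H)$. Let $D'$ be its duration and $x'$ its initial point. Subtract from $u$ a combination of the $u_i$, so that $w=u(x')$ becomes orthogonal to every $u_i(x')$. The coefficients are $o(\ell^*)$. Hence (17) persists, and $\operatorname{Lip}u\le L+o(1)$.

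Apply (14) and (15) to the sub-ascent, with $v=H$. With $C$ depending only on $C_0$, this gives

$$HD'\le C|w|(\delta HD')^{1/2}+(CL\delta+o(1))HD'.$$

For small $\delta$, therefore, $|w|\ge C^{-1}(HD'/\delta)^{1/2}$. Along the sub-ascent, $|u-w|\le CL(\delta HD')^{1/2}$, which is at most $|w|/2$ if $\delta$ is small enough.

Suppose this sub-ascent contained another, of height comparable to $H$ and duration $o(D')$. On the latter, $u/|w|$ would satisfy (16) and be uniformly independent of the $u_i$. A subsequence would then have rank $k+1$, which is impossible.

Rename the sub-ascent of duration $D'$ as the ascent, with parameters $D,H,\ell$. For $0\le s\le1$, put

$$y(s)=(x(Ds)-x(0))/\ell,\qquad e(s)=(f(x(Ds))-f(x(0)))/H.$$

We have proved that

$$(18)\qquad \omega(\epsilon)=\limsup\ \max\nolimits_{0\le t-s\le\epsilon}(e(t)-e(s))\ \to\ 0\qquad\text{as }\epsilon\to0 .$$

*Step 2. We pass to the limit.* By (14), a subsequence of the $y$ converges uniformly to a continuous $\bar y$. By (18), Helly's argument applies to $e$. A subsequence converges at the rationals, and its limit has one-sided limits everywhere. These agree outside a countable set, and (18) forces convergence wherever they agree. A further subsequence thus converges everywhere, to a function $\bar e$ with countably many discontinuities. It satisfies $\bar e(0)=0$, $\bar e(1)=1$ and $\bar e(t)-\bar e(s)\le\omega(t-s)$ for $s\le t$.

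The function $\bar e(s)-s/2$ has no upward jumps. It therefore takes each value in $(0,1/2)$ at a first passage time. Apply Lemma 2 to $(x(0),f(x(0)),\ell,H)$. Uncountably many passage times are continuity points of $\bar e$ at which $\zeta=(\bar y,\bar e)$ lies in one and the same class. Among them choose $s$ and $s_i\downarrow s$. Write $\Delta$ for increments from $s$ to $s_i$. Then $\Delta\bar e>\Delta s/2$, and we may assume that $\Delta\zeta/|\Delta\zeta|\to(w,v)$, where $v\ge0$.

By (18), the upper limit of $\max_{[s,s_i]}|e-e(s)|$ is at most $\epsilon_i=\Delta\bar e+\omega(\Delta s)$, and $\epsilon_i\to0$. Insert the fields of Lemma 2 in (15) on $[Ds,Ds_i]$, divide by $\ell^2=HD$, and pass to the limit with $i$ fixed. We get

$$(19)\qquad |w\cdot\Delta\bar y+v\Delta s|\le CL\Delta s\,(\epsilon_i+(\epsilon_i\Delta s)^{1/2}).$$

Now let $i\to\infty$. Eventually $w\cdot\Delta\bar y\ge0$, so (19) forces $v=0$. Then $|w|=1$, and (19) gives $|\Delta\zeta|/\Delta s\to0$. This contradicts $\Delta\bar e>\Delta s/2$. Q.E.D.

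**3. Assumptions and terminology.** Let $M$ be locally Lipschitz and subanalytic. Write both processes, for $n\ge N\ge1$, as

$$(20)\qquad x_{n+1}=x_n+a_n(g_n+b_n+\sigma_n\xi_n),\qquad g_n\in\partial M(x_n).$$

Here $a_n>0$ and $\sigma_n\ge1$ are nonrandom. For increasing $\sigma$-fields $B_n$, the variables $x_n,g_n,b_n$ are measurable over $B_n$, and $\xi_n$ over $B_{n+1}$. Let $\rho_n$ be a nonincreasing nonrandom sequence in $(0,1/3]$. Assume that for each $R$ there is a constant $S_R$ such that, on $\{|x_n|\le R\}$,

$$(21)\qquad |b_n|\le S_R\rho_n,\qquad E^{B_n}\exp(w\cdot\xi_n)\le\exp(S_R|w|^2)\quad\text{for all }w.$$

Assume also that

$$(22)\qquad a_n\sigma_n^2\log(n/\rho_n)\le\rho_n,\qquad\sum a_n=\infty,\qquad\sum\nolimits_{n\ge N}a_n\rho_n\le1 .$$

For (1), $b_n=0$ and $\sigma_n=1$. If $a_n$ is nonincreasing and square summable, then $na_n^2\to0$. In that case (4) is equivalent to $\sum a_n^2\log(1/a_n)<\infty$, since the terms with $a_n<1/n$ have a finite sum. Thus (4) and $\sum a_n=\infty$ give (22), for large $N$, with $\rho_n=3a_n\log(1/a_n)$.

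For (2), $\sigma_n=1/c_n$ and $b_n=O(c_n)$ on bounded sets. Suppose that $c_n$ and $a_nc_n^{-2}\log n$ are eventually nonincreasing, that (3) holds, and that $\sum a_n^2c_n^{-2}\log n<\infty$. Then we may take $\rho_n=3a_nc_n^{-2}\log n+c_n+n^{-2}$ for large $N$.

Given $R$, let $\nu$ be the first $n\ge N$ with $|x_n|>R$. Multiplying $-M$ by a Lipschitz semialgebraic cutoff gives an $f$ as in Section 2, equal to $-M$ for $|x|\le R+1$. Put $\bar g_n=-g_n$ and $t_n=\sum_{N\le k<n}a_k$, and let $x(t)=x_n$ on $[t_n,t_{n+1})$. Durations are measured on this time scale.

**4. Main results.**

THEOREM 1. *Assume (20)–(22). For each $R$ and $\beta>0$ there are $K$ and $C$, depending only on $M,R,S_R,\beta$, such that*

$$(23)\qquad P[M(x_n)<M(x_m)-K\rho_m\text{ for some }N\le m\le n<\nu\mid B_N]\le C\rho_N^\beta .$$

PROOF. Let $\rho$ range over the numbers $2^{-i}\rho_N$, $i\ge0$. We show that, outside an event of conditional probability $C\rho_N^\beta$, the following holds for a suitable $C_0$.

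(R) If $\rho_m\le\rho$, then $x(\cdot)$ is $\rho$-regular on every compact subinterval of $[t_m,t_\nu)$ of length at most $2/\rho$.

This suffices. By (22), the indices with $\rho/2<\rho_n\le\rho$ occupy a time of at most $2/\rho$. Lemma 4 bounds the increase of $f$ during that time by a multiple of $\rho$, and summing over $\rho$ gives (23).

Fix $\rho$. A *datum* consists of a point $x_0$ of a $\rho$-net of the ball, a multiple $z$ of $\rho$ with $|z|\le1+\max|f|$, and numbers $h',\tau'$ of the form $2^i\rho\le C/\rho$, $i\ge0$. There are at most $C\rho^{-d-2}$ data. To each we shall attach at most $2d+2$ nonrandom functions $V$. We first establish, for all of these and all $m\le n<\nu$ with $\rho_m\le\rho$ and $t_n-t_m\le\tau'$,

$$(24)\qquad \Big|V(x_n)-V(x_m)+\sum_{k=m}^{n-1}a_k\nabla V(x_k)\cdot\bar g_k\Big|\le C\big[(\rho\tau')^{1/2}\sup|\nabla V|+\rho\tau'\operatorname{Lip}\nabla V\big].$$

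By (21), outside an event of the permitted probability, $|\xi_k|^2\le C\log(k/\rho_k)$ for all $N\le k<\nu$. Then (22) gives $|x_{k+1}-x_k|^2\le Ca_k\rho_k\le C\rho_k^2$. This bounds the jumps, and the Taylor remainders in (24). The bias is controlled by

$$\sum a_k\rho_k\le\min(1,\rho\tau')\le(\rho\tau')^{1/2}.$$

For the martingale term, stopped at $\nu$, we have $\sum a_k^2\sigma_k^2\le\rho\tau'/\log(m/\rho)$. Apply the maximal inequality to the exponential super-martingale given by (21). For large $C$, the martingale term exceeds $C(\rho\tau')^{1/2}\sup|\nabla V|$ in absolute value, for some admissible $n$, with probability at most $2(\rho/m)^{\beta+d+2}$. Summing over $m$, the functions $V$, and $\rho$ proves (24).

Given $s\le t$ as in (R), write $x(s)=x_m$ and $x(t)=x_n$. Choose a datum with $|x_0-x_m|\le\rho$, $|z-f(x_m)|\le\rho$, $h\le h'<2h$ and $\tau\le\tau'<2\tau$.

The first attached function is the $\chi$ of Lemma 1, with $r=C_1(\tau'h')^{1/2}$ and $C_1\ge2$. By (11) and (24), $\chi(x_k)\le C/C_1$ for $m\le k\le n$. For large $C_1$ this gives $|x_k-x_0|<r$, and hence (14).

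For (15), let $A'=\{x:|x-x_0|\le r,\ |f(x)-z|\le h'\}$. When $A'$ is nonempty,

$$\|(w,v)\|=|w|(\rho\tau')^{1/2}+\tau'\inf\nolimits_{u(x_0)=w}\big[h'\operatorname{Lip}u+\sup\nolimits_{A'}|u\cdot g-v|\big]$$

is a norm on $\mathbb R^{d+1}$ which depends only on the datum. Choose an Auerbach basis $(w_i,v_i)$, that is, a basis of unit vectors whose coordinate functionals have norm one. Choose fields $u_i$ which give the displayed expression a value of at most $2$, and put $L_i=\operatorname{Lip}u_i$.

On the ball $|x-x_0|\le r$ we have $|u_i-w_i|\le L_ir$. Lemma 1(a), after scaling, supplies a function $V_i$ for the field $u_i-w_i$ on this ball. Attach the $V_i$ and the coordinate functions to the datum. By (10) and (24),

$$\Big|\sum a_k(u_i(x_k)-w_i)\cdot\bar g_k\Big|\le CL_i\tau'h'\le C,\qquad\Big|w_i\cdot\Big(x_n-x_m+\sum a_k\bar g_k\Big)\Big|\le C .$$

Also $|\sum a_k(u_i(x_k)\cdot\bar g_k-v_i)|\le2$. Hence $|w_i\cdot(x_n-x_m)+v_i(t_n-t_m)|\le C$. By linearity,

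$$|w\cdot(x_n-x_m)+v(t_n-t_m)|\le C\|(w,v)\|\qquad\text{for all }(w,v).$$

For large $C_0$, $A'\subset A(s,t)$. Replacing $w=u(x_0)$ by $u(x_m)$ costs at most $C\tau h\operatorname{Lip}u$. Replacing $t_n-t_m$ by $t-s$ costs at most $\rho|v|\le\rho(C|u(x_m)|+\sup_{A'}|u\cdot g-v|)$. This proves (15), and hence (R). Q.E.D.

THEOREM 2. *Assume (20)–(22).*

*(a) With probability one on $\{\sup|x_n|<\infty\}$, $x_n$ converges to a point $x$ with $0\in\partial M(x)$.*

*(b) If $\theta$ is a local maximum of $M$ and $\epsilon>0$, then (6) holds with $\delta_N=\rho_N^\eta+\sum_{n\ge N}a_n\rho_n$. Here $\eta>0$ depends only on $M$ and $\theta$, while $C$ depends also on $\epsilon$ and the constants in (21).*

PROOF. Fix $R$ and a value $z$ of $f$. Take $K\ge1$ from Theorem 1 with $\beta=1$, and $\eta,E_0$ from Lemma 3. For $\nu'\le\nu$, put $\bar E=\sup_{N\le n<\nu'}(f(x_n)-z)^+$. We claim that, after decreasing $E_0$ if necessary, (R) and $\bar E\le E_0$ imply

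$$(25)\qquad \sum\nolimits_{N\le n<\nu'}a_n(f(x_n)-z)^+\le C\Big(\bar E^\eta+\sum\nolimits_{n\ge N}a_n\rho_n\Big).$$

Fix a small $\alpha>0$. For each integral power $E\le\bar E$ of $1+\alpha$, let $J_E$ be the set of indices $N\le n<\nu'$ with

$$E\le f(x_n)-z<(1+\alpha)E,\qquad K\rho_n\le\alpha E .$$

Indices in no $J_E$ contribute at most $C\sum a_n\rho_n$ to (25). Suppose that $m,n\in J_E$ and $t_n-t_m\ge E^{\eta-1}$. After index $m$, $f$ cannot increase by more than $\alpha E$. It therefore stays within $2\alpha E$ of $f(x_m)$ until index $n$. Apply (14) and (15) on $[t_m,t_m+E^{\eta-1}]$, with $\rho_m\le\rho<2\rho_m$, the field of Lemma 3 at $x_m$, and $v=f(x_m)-z$. We obtain

$$E^\eta\le C(\alpha+E^{\eta/2})E^\eta,$$

which is false for small $\alpha$ and $E_0$. Thus $\sum_{J_E}a_n\le2E^{\eta-1}$. Summing over $E$ gives (25).

Next, for any $\chi$ of Lemma 1 at level $z$, Taylor's formula gives

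$$(26)\qquad E^{B_n}\chi(x_{n+1})-\chi(x_n)\le Ca_n(|f(x_n)-z|+\rho_n),\qquad n<\nu .$$

(a) Consider paths with $\sup|x_n|\le R$. Almost surely on this event, $\sum a_n(b_n+\sigma_n\xi_n)$ converges. Also $\sum a_n=\infty$ and $\sum a_n^2<\infty$. Under these conditions, [4, Theorem 3.2 and Section 5] shows pathwise that $f(x_n)$ converges and that all limit points are stationary. There are only finitely many stationary values [1], so we may fix the limit $z$.

Almost surely, (R) holds for arbitrarily large starting indices $N$. For such an $N$, $f(x_n)\ge z-K\rho_n$ for all $n\ge N$. Together with (25), this gives $\sum a_n|f(x_n)-z|<\infty$. By the theorem of Robbins and Siegmund [15], the non-negative process $\chi(x_{n\wedge\nu})$ converges almost surely where the right sides of (26) are summable. Apply this to one $\chi$ for each rational center and radius. Two distinct limit points would be separated by one of these functions, so $x_n$ converges.

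(b) Take $R=|\theta|+1$ and $z=f(\theta)$. We may decrease $\epsilon<1$ until $0\le f-z\le E_0$ for $|x-\theta|\le\epsilon$. Condition on $B_N$. The assertion is trivial if $|x_N-\theta|>\epsilon/2$, so assume the contrary. Let $\nu'$ be the exit time from the ball $|x-\theta|\le\epsilon$. Under (R), the sum in (25) is at most

$$\Gamma=C(|x_N-\theta|^\eta+\delta_N).$$

Let $\chi$ have center $\theta$ and radius $\epsilon$, so that $\chi(x_N)=0$. Stop at $\nu'$, or at the first $n$ with $\sum_{k=N}^na_k(f(x_k)-z)>\Gamma$ if that is earlier. By (26), the stopped value of $\chi$ has expectation at most $C\Gamma$. It equals one if (R) holds and $\nu'<\infty$. Hence $P[\nu'<\infty\mid B_N]\le C\Gamma+C\rho_N$. Taking expectations gives (6). Q.E.D.

THEOREM 3. *On $\mathbb R^3$, let*

$$(27)\qquad M(y,s,q)=-8y^6+18y^4s^4-12y^2s^8+s^{12}-qys^{10}.$$

*Consider either (1), with $T_n=a_n$, or (2), with $T_n=a_n/c_n^2$ and $c_n^2\le\min(1,T_n)$. Suppose that $T_n$ is nonincreasing and*

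$$(28)\qquad \sum a_nT_n<\infty,\qquad\sum a_nT_n\log(1/T_n)=\infty .$$

*Then for each $\epsilon>0$ there are $N$, $x_N$, and martingale difference errors bounded by $2$, for which the path is bounded and does not converge with probability at least $1-\epsilon$.*

PROOF. Put $u=y/s^2$ and $r=s^{-10}$. Then $-M=s^{12}P$, where

$$P=8u^6-18u^4+12u^2-1+qu.$$

Put $D=12P-2uP_u$. At $q=0$ we have $P_u=24u(2u^2-1)(u^2-1)$. Thus $P$ has strict local minima at $u=0$, where $D=-12$, and at $u=\pm1$, where $D=12$. Choose short closed intervals $I_{-1},I_0,I_1$ about these points, and then $q_0>0$, so that for $|q|\le2q_0$:

- $-P_u$ points strictly inward at the ends of each interval;
- $D\le-1$ on $I_0$, and $D\ge1$ on the *outer* intervals $I_{\pm1}$;
- $ku-D/24\ge1/4$ on $I_0\cup I_k$, for $k=\pm1$;
- $P_u\operatorname{sgn}u\ge100$ for $|u|\ge2$.

Let block $j$ consist of the indices with $2^{-j-1}<T_n\le2^{-j}$, and let $\tau_j$ be its duration. For a small constant $\kappa$, to be chosen, put $s_j=(\kappa j2^{-j})^{1/12}$ and $r_j=s_j^{-10}$. By (28), the blocks are finite, $\tau_j\le C2^j$, and $\sum\tau_js_j^{12}=\infty$. Start at the beginning of a late nonempty block $J$, with $s=s_J$, $u=1$, $q=0$.

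The errors will be $\xi_n=\varepsilon_ne_1$, where $\varepsilon_n$ is either zero or a fresh fair sign. In (2), this is produced by an error $2\varepsilon_n$ in one observation. The construction will keep $|u|\le3$, $|q|\le2q_0$ and $r_J/3\le r\le3r_j$ in block $j$. In this region one step gives

$$(29)\qquad \begin{aligned}\Delta u&=-a_ns^8(P_u+O(s^2))+a_n\sigma_ns^{-2}(1+O(s^2))\varepsilon_n,\\ \Delta r&=10a_n(D+O(s^2)),\qquad\Delta(s^2)=-2a_ns^{12}(D+O(s^2)),\qquad\Delta q=-a_ns^{12}u .\end{aligned}$$

The $O$ terms do not depend on $\varepsilon_n$. They include the finite difference errors, because $c_n^2=O(s^{12})$. For large $J$ the steps of $u$ are small, and each of the three intervals is invariant in the absence of noise.

*The errors.* A block with $\tau_j<s_j^{-9}$ forms one *short* round. Divide every other block into rounds of duration between $s_j^{-9}$ and $3s_j^{-9}$. Keep a sign $k$, initially $1$, and reverse it at the start of any round at which $-kq\ge q_0$.

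A round is *passive* if it is short or starts with $r<r_j/2$. It then has no noise. The other rounds are *active* and have a target. The target is $I_0$ if the round starts with $r>r_j$ and is not the last of its block. Otherwise it is $I_k$. In an active round, $\varepsilon_n$ is a fair sign exactly when $|u|\le2$ and $u$ is outside the target. This rule keeps $|u|\le3$. The round *succeeds* if the target is reached within time $s_j^{-17/2}$. After a failure, the noise is switched off.

*The path while all rounds succeed.* We argue by induction over rounds. In one round $r$ changes by $O(s_j^{-9})=o(r_j)$. The transit takes a vanishing fraction of an active round. Hence the round raises $r$ if its target is outer, and lowers $r$ if its target is $I_0$. In either case it ends with $r\ge r_j/2$. The rest of the block is therefore active, and the block ends in an outer interval.

It follows that all passive rounds are spent in outer intervals, where $r$ grows at rate at least one. They take time at most $Cr_j$ in block $j$. A round which starts with $r>r_j$ can raise $r$ only if it is the last of its block. So, at the start of every round,

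$$r_J/2\le r\le r_j+C\sum\nolimits_{J\le i\le j}s_i^{-9}\le2r_j .$$

In particular, $s$ is comparable to $s_j$ during active rounds.

A maximal run of passive rounds begins either at the start ($i=J$) or at the end of some block $i$, with $r\ge r_i/2$. During the run, $q$ and $s^2$ change by at most $C\int_{r_i/2}^\infty r^{-6/5}dr\le Cs_i^2$. All such changes total $O(s_J^2)$.

In an active round, $q$ changes by $O(s_j^3)$. By (29), the quantity $s^2/48-kq$ increases by at least $C^{-1}s_j^{12}$ times the duration of the round. Moreover

$$\sum(\tau_j-Cr_j)s_j^{12}=\infty .$$

Thus, while $k$ is unchanged, $-kq$ never falls by more than $O(s_J^2)$, and it would tend to infinity if $k$ never changed again. So $k$ is reversed infinitely often, and $|q|\le q_0+O(s_J^2)$. The path is bounded, and $q$ passes both $q_0$ and $-q_0$ infinitely often.

*The probability of success.* Consider an active round preceded by no failure. Suppose that $u$ is to the left of the target; the other case is symmetric. Put $\lambda=L\kappa j$, so that $\lambda T_n\ge Ls_j^{12}/2$. At a step with noise, (29) gives

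$$E^{B_n}e^{\lambda\Delta u}\ge\exp(-C\lambda a_ns_j^8+C^{-1}\lambda^2a_nT_ns_j^{-4})\ge1+\lambda a_ns_j^8,$$

provided $L$ is a large constant, which can be chosen independently of $\kappa$. For $u<-2$, the inward drift gives the same lower bound.

Until the target is reached, $e^{\lambda u}$ therefore grows in conditional mean at rate at least $\lambda s_j^8e^{-3\lambda}$. It never exceeds $e^{3\lambda}$. Choose $\kappa$ with $6L\kappa\le(\log2)/60$. For large $j$, the conditional mean of the remaining transit time within the round is then at most

$$s_j^{-8}e^{6\lambda}\le s_j^{-33/4}.$$

Apply Markov's inequality to successive stretches of duration between $2s_j^{-33/4}$ and $3s_j^{-33/4}$. The probability of failure is at most $\exp(-C^{-1}s_j^{-1/4})$. Block $j$ has at most $C2^j$ rounds, so the probability of any failure tends to zero as $J\to\infty$. Q.E.D.

COROLLARY. *Let $a_n$ be nonincreasing and tend to zero, with $\sum a_n=\infty$. Almost every bounded path of (1) converges, for every dimension, every locally Lipschitz subanalytic $M$, every starting index and point, and all errors satisfying (21), if and only if (4) holds.*

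PROOF. Sufficiency follows from Section 3 and Theorem 2. If (4) fails and $\sum a_n^2<\infty$, Theorem 3 applies. If $\sum a_n^2=\infty$, take $M=-(|x|^2-1)^2$ in the plane. Start late, on the unit circle, and let $\xi_n$ be a fair sign times the unit vector perpendicular to $x_n$. Then $|x_n|$ stays in $[1/2,2]$. The polar angle is a martingale whose increments tend to zero and whose conditional variances have an infinite sum. It is therefore unbounded, and $x_n$ does not converge. Q.E.D.

**5. Remarks.** The sequences $a_n=n^{-3/4}(\log n)^{-2}$ and $c_n=n^{-1/4}(\log n)^{-1}$ satisfy (3) and the hypotheses of Theorem 3. Thus the classical Kiefer-Wolfowitz conditions do not ensure convergence of bounded paths, even for a polynomial.

Suppose the gains in (1) are $Aa_n$, where $a_n$ is as in the Corollary and satisfies (4). For any fixed $N$, (22) holds when $A$ is small, and $\delta_N\to0$ as $A\to0$. As in [8], the excursions can therefore be limited from the first step on.

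The order in (5) cannot be improved in general. Run the construction of Theorem 3 with $a_n=n^{-\gamma}$, $1/2<\gamma<6/11$. The divergence in (28) was needed only to make the blocks finite, which is clear here, and to force the reversals of $k$. Now $\tau_j/r_j\to\infty$, so every late block contains a passage from $I_0$ to an outer interval. Each such passage lowers $M$ by an amount of order $a_n\log(1/a_n)$.

The example is a ratchet driven by varying the noise intensity, an idea familiar from Landauer [10]. Its errors depend on the past, and its limit points are stationary points which are not local maxima. We have not determined whether the logarithm is needed for independent, identically distributed errors, or in (6). The constant in Lemma 4 is obtained by contradiction and is not explicit.

**REFERENCES**

[1] Bolte, J., Daniilidis, A., Lewis, A. and Shiota, M. (2007). Clarke subgradients of stratifiable functions. *SIAM J. Optim.* **18** 556–572.

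[2] Chzhen, E. and Schechtman, S. (2026). On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.

[3] Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis.* Wiley, New York.

[4] Davis, D., Drusvyatskiy, D., Kakade, S. and Lee, J. D. (2020). Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* **20** 119–154.

[5] Dereich, S. and Kassing, S. (2021). Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385.

[6] van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* **84** 497–540.

[7] Kurdyka, K. (1992). On a subanalytic stratification satisfying a Whitney property with exponent 1. *Lecture Notes in Math.* **1524** 316–322. Springer, Berlin.

[8] Kushner, H. J. (1966). A note on the maximum sample excursions of stochastic approximation processes. *Ann. Math. Statist.* **37** 513–516.

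[9] Lai, L. and Song, M. (2025). On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868.

[10] Landauer, R. (1988). Motion out of noisy states. *J. Statist. Phys.* **53** 233–248.

[11] Mostowski, T. (1985). Lipschitz equisingularity. *Dissertationes Math.* **243**.

[12] Nguyen, N. and Valette, G. (2016). Lipschitz stratifications in o-minimal structures. *Ann. Sci. École Norm. Sup.* **49** 399–421.

[13] Parusiński, A. (1988). Lipschitz properties of semi-analytic sets. *Ann. Inst. Fourier* **38** (4) 189–213.

[14] Parusiński, A. (1994). Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.* **27** 661–696.

[15] Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics* 233–257. Academic Press, New York.

[16] Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton Univ. Press.

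[17] Tadić, V. B. (2015). Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.* **125** 1715–1755.
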